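# Bound versus Width for Relaxed Binary Decision Diagrams on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the bound from a relaxed binary decision diagram (BDD) improves with its width $W$, for the maximum independent set problem on the random graph $G(n,p)$. Assume that $p\le0.9$ and that $np$ exceeds a large constant, and put $b=-\ln(1-p)$. We prove that the standard minLP merging heuristic, with a fixed ordering, has expected bound at most $1/p+n\exp(-\sqrt{2b\ln W})$, up to a factor $O(\ln np)$. For fixed $p$ this is optimal, up to a polylogarithmic factor, among merging rules that do not look ahead at later vertices, even if their variable ordering is chosen with full knowledge of the graph. We also prove that, with high probability, every state-based diagram with $M$ nodes, however constructed, has bound $\Omega(n\exp(-7\sqrt{b\ln M})/\ln^4np)$. Thus minLP matches every such diagram, up to a polylogarithmic factor, after a polynomial increase in width.

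## 1. Introduction

A relaxed BDD bounds the value of a discrete optimization problem by a longest path computation, and the quality of the bound is controlled by the maximum width $W$. Bergman et al. (2014) developed this method for the maximum independent set problem. Their experiments produced three main findings. Merging the nodes with the smallest longest-path values (**minLP**) works much better than the other rules they tried. The bound converges very slowly as $W$ grows. And the advantage over linear programming (LP) is large on dense graphs but fades on sparse ones.

These findings raise a basic question. What bound can be obtained with width $W$, and could a better merging rule or variable ordering obtain much more? We answer it asymptotically for the random graphs $G(n,p)$ used in those experiments. Throughout,

$$0<p\le 0.9,\qquad d=np\ge d_0,\qquad b=-\ln(1-p),$$

where $d_0$ is a large absolute constant. Note that $p\le b\le 2.6p$ and $b<2.31$. The density may depend on $n$ unless we call it fixed. The answer is governed by the quantity

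$$n\exp\left(-\sqrt{2b\ln W}\right). \tag{1}$$

We first show that minLP with a fixed ordering attains (1) in expectation, within a factor $O(\ln d)$, until the bound reaches the order of the optimal value (Theorem 1). For fixed $p$ and superpolynomial $W$, it attains the same leading exponent under every ordering (Theorem 2).

We then show that (1) is sharp for fixed $p$, including the constant in the exponent, for all *online* merging rules (Theorem 3). These are the rules that do not inspect edges at vertices later in the ordering. They include minLP and random merging when the test for equal states is switched off. The ordering itself may depend on the whole graph.

Finally we remove all restrictions on how the diagram is found. We require only that its nodes carry valid states, namely sets of eligible vertices. At every density in our range, such a diagram with $M$ nodes has bound $\Omega(n\exp(-7\sqrt{b\ln M})/\ln^4d)$ with high probability (Theorem 4). In this generality we determine the exponent only up to a constant factor.

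The next two sections review earlier work and define the diagrams. Section 4 analyzes minLP, and Sections 5 and 6 prove the two lower bounds. Section 7 compares the resulting bounds with LP bounds and locates the density at which polynomial-size diagrams become effective.

## 2. Previous Work

Relaxed decision diagrams originate with Andersen et al. (2007). The compilation procedure and the minLP rule studied here are those of Bergman et al. (2014), and Bergman et al. (2016) built a branch-and-bound method on them. Castro et al. (2022) survey the area. Later merging heuristics (Frohner and Raidl 2020) and ordering heuristics (Nafar et al. 2025) have been compared through computational experiments. We know of no earlier asymptotic analysis of the bound on random graphs.

The closest lower bounds come from proof complexity. State-based diagrams are closely related to the recursive proofs of Chvátal (1977), who obtained exponential lower bounds for sparse random graphs. Pittel (1982) analyzed related algorithms on dense graphs. Beame et al. (2007) proved resolution lower bounds that also cover approximate values, for sufficiently sparse graphs, and Pang (2021) treated further sparse densities. Atserias et al. (2021) proved lower bounds for regular resolution. At $p=1/2$ their bound is superpolynomial for certifying values $o(\ln^2n)$. The values that polynomial-width BDDs certify at this density are $n^{1-o(1)}$, far outside that range. The square root in (1) is reminiscent of the quadratic memory bounds for learning of Raz (2016) and Garg et al. (2018), whose methods we do not use.

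Several known ideas enter our proofs. Section 5 uses the spread lemma (Alweiss et al. 2021, Frankston et al. 2021) and the decomposition of a set family into spread pieces (Kupavskii and Zakharov 2024). Section 6 takes a union bound over pairs of nodes, as do Atserias et al. (2021), and rounds a fractional cover as in Talagrand (2010). Its kernels are in the spirit of the sunflower method of Razborov (1985), and its rescaled counts resemble the pseudo-measure of de Rezende et al. (2023).

## 3. Relaxed BDDs for Independent Sets

Let $G$ have vertex set $V$, with $|V|=n$, and independence number $\alpha$. For $T\subseteq V$, let $N[T]$ consist of $T$ and its neighbors, and let $A(T)=V\setminus N[T]$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

A *state-based diagram* $B$ is a directed acyclic multigraph with a root and a terminal, in which each node $u$ has a *state* $s(u)\subseteq V$. The root has state $V$ and the terminal has state $\emptyset$. Each nonterminal node $u$ branches on a vertex $v\in s(u)$ and has two outgoing arcs:

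- a 0-arc, to a node whose state contains $s(u)\setminus\{v\}$;
- a 1-arc, to a node whose state contains $s(u)\setminus N[v]$.

No path may branch twice on the same vertex, but different paths may use different orderings. The *bound* $\beta(B)$ is the largest number of 1-arcs on a path from the root to the terminal. Every independent set corresponds to such a path, so $\beta(B)\ge\alpha$.

The states certify that the diagram is a relaxation. Without some such requirement the question would be trivial, because the constraint $\sum_vx_v\le\alpha$ has a BDD of width $\alpha+1$.

*Top-down compilation* with ordering $v_1,\dots,v_n$ and width $W$ maintains a *pool* of nodes, initially the root alone. Step $j$ proceeds as follows.

1. Withdraw from the pool the set $L_j$ of nodes whose states contain $v_j$.
2. Partition $L_j$ into at most $W$ groups. Merge each group into one node, whose state is the union of the states in the group.
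3. For each resulting node $u$, add to the pool a 0-child with state $s(u)\setminus\{v_j\}$ and a 1-child with state $s(u)\setminus N[v_j]$.

After step $n$ all pool nodes have empty states and are identified with the terminal. The result is a state-based diagram with at most $nW+1$ nodes. The optional *equal-state test* identifies a new node with an existing node of the pool, or of the current layer, that has the same state.

We identify a path from the root with the set $T$ of vertices on its 1-arcs. By induction, the state of a pool node $u$ before step $j$ is the union of $A(T)\cap\{v_j,\dots,v_n\}$ over the paths $T$ to $u$. In particular,

$$v_j\in s(u)\iff\text{some path $T$ to $u$ contains no neighbor of }v_j. \tag{2}$$

The *value* $\lambda(u)$ is the largest $|T|$ over paths $T$ to $u$. When $|L_j|>W$, the rule **minLP** merges the $|L_j|-W+1$ nodes of smallest value into one node and leaves the others alone.

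## 4. The minLP Merging Heuristic

The results of this section hold with or without the equal-state test, and for any way of breaking ties. They rest on a guarantee valid for all graphs. Let $\iota(X)$ be the number of independent subsets of $X\subseteq V$. Call $X$ *admissible* if $(|X|-1)\,\iota(X)<W$. A single vertex is always admissible.

**Lemma 1** *If the ordering can be cut into $z$ consecutive admissible blocks, then minLP yields $\beta\le(z+1)\alpha$.*

*Proof.* If minLP merges nodes at step $i$, let $\tau_i$ be the value of the merged node. Put $\tau_0=0$. Label the root $(0,\emptyset)$, and label the node merged at step $i$ by $(i,\emptyset)$. At step $j$, the children of a node labeled $(i,T)$ are labeled $(i,T)$ and $(i,T\cup\{v_j\})$. If the equal-state test identifies two nodes, keep the label of one with the larger value.

By induction, the pool nodes before step $j$ have distinct labels. Moreover, if $u$ is labeled $(i,T)$, then $\lambda(u)=\tau_i+|T|$ and $s(u)\subseteq A(T)$, and $T$ is an independent set of vertices $v_t$ with $i\le t<j$.

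We show by induction on $k$ that $\tau_j\le k\alpha$ for every merging step $j$ in the $k$th block $X$. Before the merge, at least $W$ nodes of $L_j$ have value at least $\tau_j$. At most $(|X|-1)\iota(X)<W$ of them have a label $(i,T)$ with $v_i\in X$. Hence one of them has a label with $i=0$ or with $v_i$ in an earlier block, and

$$\tau_j\le\tau_i+|T|\le(k-1)\alpha+\alpha .$$

Every final value is therefore at most $z\alpha+\alpha$. □

### 4.1 Fixed Orderings

**Theorem 1** *There is an absolute constant $C$ such that, for every $W\ge1$ and every ordering chosen independently of $G\sim G(n,p)$, minLP yields*

$$\mathbb E\,\beta\le C\ln d\,\left(\frac1p+n\,e^{-\sqrt{2b\ln W}}\right).$$

*Proof.* Let $x=\sqrt{2b\ln W}$. Since $\beta\le n$, we may assume $x\ge8$. Put $y=x-5$ and $m=\lfloor e^{y-b/2}/b\rfloor$, so that $m\ge1$ and $m=\Omega(e^x/b)$. For a fixed set $X$ of at most $m$ vertices, the inequality $-bt^2/2\le y^2/(2b)-yt$ gives

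$$\mathbb E\,\iota(X)\le\sum_t\binom mt e^{-bt(t-1)/2}\le e^{y^2/(2b)}\left(1+e^{b/2-y}\right)^m\le e^{(y^2+2)/(2b)} .$$

Consequently

$$2b\ln\left(m^2\,\mathbb E\,\iota(X)\right)\le4by+4b\ln(1/b)+y^2+2\le y^2+10y+4\le x^2 .$$

Thus $m^2\,\mathbb E\,\iota(X)\le W$, and $X$ is inadmissible with probability at most $1/m$.

Cut the ordering into $\lceil n/m\rceil$ blocks of size at most $m$, and split each inadmissible block into single vertices. The resulting number $z$ of blocks satisfies $\mathbb Ez\le2\lceil n/m\rceil=O(1+de^{-x})$.

For $t=\lceil4\ln d/b\rceil+1$ we have $\Pr[\alpha\ge t]\le\big((en/t)\,e^{-b(t-1)/2}\big)^t\le1/d$. Lemma 1 now gives $\mathbb E\beta\le t\,\mathbb E(z+1)+n/d$, which has the stated order. □

### 4.2 Arbitrary Orderings

In practice the ordering depends on the graph and is often chosen dynamically. Lemma 1 applies to whichever ordering is realized.

**Theorem 2** *Fix $p$ and $0<\varepsilon<1$. There is a constant $C$ such that w.h.p., for every ordering and every $W\ge n^C$, minLP yields*

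$$\beta\le\alpha\left(2+n\,e^{-(1-\varepsilon)\sqrt{2b\ln W}}\right).$$

*Proof.* Put $b'=(1-\varepsilon)b$, $\gamma=(e^{-b'}-e^{-b})/2$, $h_0=\lceil2\gamma^{-2}\ln n\rceil$ and $h=\lceil h_0/\gamma\rceil=O(\ln n)$. Call a vertex $v$ *exceptional* for $S\subseteq V$ if $|S\cap A(v)|>e^{-b'}|S|$.

Suppose that $|S|\ge h$ and that $U$ consists of $h_0$ vertices exceptional for $S$. Then there are at least $(e^{-b}+\gamma)h_0|S|$ nonadjacent pairs between $U$ and $S\setminus U$. By Hoeffding's inequality this has probability at most $n^{-4|S|}$. For each value of $|S|$ there are at most $n^{2|S|}$ pairs $(S,U)$. So w.h.p. every $S$ with $|S|\ge h$ has fewer than $h$ exceptional vertices.

Let $|X|\le m\le n$, and encode an independent set $I\subseteq X$ as follows. Start with $S=X$. While $|S|\ge h$ and $I\cap S$ contains a vertex $v$ that is not exceptional for $S$, record $v$ and replace $S$ by $S\cap A(v)$. After $t$ records there are at most $me^{-b't}$ choices for the next one. At the end, the unrecorded part of $I$ lies in a set of fewer than $h$ vertices determined by $S$. Hence

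$$m\,\iota(X)\le m\,2^h\sum_{t\le n}m^te^{-b't(t-1)/2}\le n^{O(1)}\exp\frac{\ln^2m}{2b'} .$$

Take $m=\min\{n,\lceil e^{(1-\varepsilon)\sqrt{2b\ln W}}\rceil\}$. The right side is then at most $n^{O(1)}W^{1-\varepsilon}$, which is less than $W$ when $C$ is large. All sets of at most $m$ vertices are therefore admissible, and Lemma 1 applies with $z=\lceil n/m\rceil$. □

## 5. Online Merging Heuristics

In this section $p$ is fixed, and constants may depend on it. Given an ordering, let $G_j$ be the subgraph induced by $v_1,\dots,v_j$. An *online compiler* is a top-down compilation with a fixed ordering, without the equal-state test, in which the partition at step $j$ is a function of $G_j$. We also allow it to add further pool nodes to $L_j$, as a function of $G_j$. A group whose state lacks $v_j$ then receives only a 0-child. This covers layered diagrams without long arcs.

By (2), the nodes and arcs created through step $j$ are determined by $G_j$. Thus minLP, with ties broken by order of creation, is online. So is random merging, once its coins are fixed.

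**Theorem 3** *For fixed $p$ there is $c>0$ with the following property. Let $a\ge\ln^2n$, and let $\mathcal C$ be a family of at most $e^{an}$ online compilers, chosen before $G\sim G(n,p)$. Then w.h.p. every compiler in $\mathcal C$ yields*

$$\beta\ge\frac{c\,n}{a\ln n}\;e^{-\sqrt{2b\ln W}},$$

*where $W$ is its width.*

Since $n!\le e^{n\ln n}$, the choice $a=\ln^2n$ already covers a given online rule under all orderings at once. It therefore covers orderings computed from the whole graph, statically or dynamically.

The proof uses two lemmas. In both, $k\ge2$, and $R$ is a random subset of a ground set of size at most $n$ that contains each element independently with probability $e^{-b}$. A random set $T$ is *$\kappa$-spread* if $\Pr[I\subseteq T]\le\kappa^{-|I|}$ for all $I$.

**Lemma 2** *There is a constant $C_1$ such that, if $T$ is $\kappa$-spread with $\kappa\ge C_1k\ln n$, then $R$ contains a set in the support of $T$ with probability at least $1-e^{-k}$.*

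*Proof.* By Frankston et al. (2021, Theorems 1.1 and 1.6), there is an absolute constant $C_0$ such that a random subset of density $C_0\ln n/\kappa$ contains a set in the support of a $\kappa$-spread distribution with probability at least $1/2$. The union of $2\lceil k\rceil$ independent such subsets has density at most $e^{-b}$ if $C_1=3C_0e^b$. □

Write $\xi(K)=e^{b|K|}\mathbf 1[K\subseteq R]$, which has mean 1.

**Lemma 3** *There is a constant $c_1>0$ with the following property. Let $h\ge1$ and $\theta\le c_1/(kh)$. Let numbers $c_K\ge0$, indexed by the sets $K$ with $|K|\le h$, satisfy $\sum_{K\supseteq I}c_K\le\theta^{|I|}$ for all $I$, including $I=\emptyset$. Then $Y=\sum_Kc_K\xi(K)$ satisfies $\Pr[\,|Y-\mathbb EY|>1/8\,]\le e^{-k}$.*

*Proof.* Put $\chi_v=e^b\mathbf 1[v\in R]-1$ and $\hat c_I=\sum_{K\supseteq I}c_K$. Then $Y-\mathbb EY=\sum_{i\ge1}Y_i$, where

$$Y_i=\sum_{|I|=i}\hat c_I\prod_{v\in I}\chi_v .$$

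We have $\hat c_I\le\theta^{|I|}$ and $\sum_{|I|=i}\hat c_I\le h^i$, so $\|Y_i\|_2^2\le(e^b\theta h)^i$.

Let $p_*=\min\{p,1-p\}$. The hypercontractive inequality (O'Donnell 2014, Theorem 10.21) gives $\|f\|_k\le(k/p_*)^{i/2}\|f\|_2$ for every polynomial $f$ of degree at most $i$ in the $\chi_v$. Thus, for small $c_1$,

$$\|Y-\mathbb EY\|_k\le\sum_{i\ge1}\left(ke^b\theta h/p_*\right)^{i/2}\le\frac1{8e}.$$

Markov's inequality for the $k$th moment completes the proof. □

*Proof of Theorem 3.* It suffices to show that a single compiler violates the bound with probability at most $e^{-2an}$. We construct a random path with many 1-arcs. The path is made so unpredictable that a layer of $W$ nodes can rarely remember $r$ of its vertices.

*Parameters.* Let $r=\lfloor\sqrt{2\ln W/b}\rfloor+1$ and $h=\lfloor\ln n/b\rfloor$. If $r>h$, the asserted bound is below 1, so assume $r\le h$. Put

$$k=(7+1/b)\,a,\qquad\kappa=C_1k\ln n,\qquad\theta=\frac{c_2}{k\ln n},\qquad q=\frac{\theta e^{-br}}2 .$$

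Here $c_2$ is small enough that Lemma 3 applies and $\kappa e^b\theta\le1/32$. Define $\omega_0=1$ and

$$\omega_{i+1}=\theta\,e^{-b\max\{r-i,\,0\}}\,\omega_i .$$

Then $\omega_{i+1}\le\theta\omega_i$ for all $i$, and

$$\omega_i=\theta^ie^{-br(r+1)/2}\le\theta^i/W\qquad(i\ge r). \tag{3}$$

After each step $j$ we will have a probability distribution $\mu$ on the paths $T$ from the root to the pool. It will be determined by $G_j$ and will satisfy

$$\mu\{T:J\subseteq T\}\le\omega_{|J|}\qquad\text{for all }J\subseteq V. \tag{4}$$

Initially $\mu$ is concentrated on the empty path.

*Pieces.* When a node $u$ enters the pool, we partition the paths of positive mass that end at $u$ into *pieces*. Let $\mathcal U$ be the family of those not yet assigned. Choose $K$ to maximize $\kappa^{|K|}\mu\{T\in\mathcal U:K\subseteq T\}$, breaking ties by a fixed rule. The next piece is $\mathcal P=\{T\in\mathcal U:K\subseteq T\}$. Its *kernel* is $K_{\mathcal P}=K$, and its *weight* is $e^{b|K|}\mu(\mathcal P)$. The pieces of $u$ and their masses stay unchanged while $u$ remains in the pool.

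By maximality, $T\setminus K$ is $\kappa$-spread when $T$ is drawn from $\mu$ conditioned on $\mathcal P$. Comparing $K$ with $\emptyset$ and using (4) also gives $\mu(\mathcal U)\le\kappa^{|K|}\omega_{|K|}$. Apply this to the first piece with kernel size $i$. It shows that all pieces of $u$ with kernel size $i$ together have mass at most $\kappa^i\omega_i$.

Call a piece *heavy* if its kernel has size at least $r$, and *light* otherwise. By (3), the heavy pieces of one node have total weight at most

$$\frac1W\sum_{i\ge r}(\kappa e^b\theta)^i\le\frac1{31W}.$$

The root has one light piece, and at most $2nW$ other nodes enter the pool. Hence

$$\text{all heavy pieces ever formed have total weight at most }n/15. \tag{5}$$

A kernel of size greater than $h$ has $e^{b|K|}>n$. So the pieces with such kernels have total mass at most $1/15$.

*Extending the path.* At step $j$, let $R$ be the set of earlier vertices not adjacent to $v_j$. It is independent of $G_{j-1}$, and hence of the current pieces. Call a current piece *open* if one of its paths is contained in $R$. By (2), the node of an open piece is withdrawn at step $j$ and its group has a 1-arc. In particular, each piece is open at most once.

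Call step $j$ *good* if both of the following hold.

(i) The open pieces have total weight at least $1/2$.

(ii) For every $J$ with $|J|<r$,

$$Y_J:=\sum_{\mathcal P\text{ light}}\mu\{T\in\mathcal P:J\subseteq T\}\;\xi(K_{\mathcal P}\setminus J)\le2\omega_{|J|}.$$

In a good step, each path in an open light piece $\mathcal P$ takes the 1-arc with probability $qe^{b|K_{\mathcal P}|}\le\theta$. In all other cases, a path whose node is withdrawn takes the 0-arc. This defines the new $\mu$.

We need to check (4) only in a good step, and only for sets $J\cup\{v_j\}$ with $v_j\notin J$. If $|J|\ge r$, the mass of paths containing this set is at most $\theta\omega_{|J|}=\omega_{|J|+1}$. Now let $|J|<r$. An open piece has $K_{\mathcal P}\subseteq R$, so the mass is at most

$$qe^{b|J|}Y_J\le2qe^{b|J|}\omega_{|J|}=\omega_{|J|+1}.$$

*Most steps are good.* Condition on $G_{j-1}$. Lemma 3 applies to $Y_J/\omega_{|J|}$. Indeed, its coefficient sum over sets containing $I$ is zero if $I$ meets $J$, and otherwise is at most

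$$\mu\{T:J\cup I\subseteq T\}/\omega_{|J|}\le\theta^{|I|}.$$

Its mean is at most 1. Thus (ii) fails with probability at most $n^re^{-k}$.

For (i), let $Y=\sum\mu(\mathcal P)\,\xi(K_{\mathcal P})$, summed over the current pieces with kernel size at most $h$. Then $\mathbb EY\ge14/15$. By (4) and Lemma 3, $Y\ge3/4$ except with probability $e^{-k}$. Let $Z$ be the contribution to $Y$ from pieces that are not open. Given $K_{\mathcal P}\subseteq R$, Lemma 2 shows that $\mathcal P$ fails to be open with probability at most $e^{-k}$. So $\mathbb EZ\le e^{-k}$, and $Z\le1/4$ except with probability $4e^{-k}$. Condition (i) holds whenever $Y-Z\ge1/2$.

Since $n^r\le e^{a/b}$, step $j$ fails to be good with conditional probability at most $(n^r+5)e^{-k}\le e^{-6a}$. The probability that at least $n/2$ steps fail is at most $2^ne^{-3an}\le e^{-2an}$.

*Length of the path.* Suppose that at least $n/2$ steps are good. The pieces open at good steps then have total weight at least $n/4$. By (5), the light ones among them have total weight at least $n/6$. Each contributes $q$ times its weight to the expected number of 1-arcs under the final $\mu$. Hence $\beta\ge qn/6$. The theorem follows because $br\le\sqrt{2b\ln W}+b$. □

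## 6. Arbitrary State-Based Diagrams

A general diagram may be tailored to every edge of $G$, so the independence used in Section 5 is lost. We now allow $p$ to vary with $n$ again, and all constants are absolute.

**Theorem 4** *There is an absolute constant $c>0$ such that w.h.p., for all $M$, every state-based diagram $B$ for $G\sim G(n,p)$ with at most $M$ nodes satisfies*

$$\beta(B)\ge\frac{c\,n}{\ln^4d}\;e^{-7\sqrt{b\ln M}} .$$

The size of a state is a poor measure of progress, because a 1-arc can remove many vertices that a later merge restores. We instead measure the set $s(u)\setminus s(u')$ lost between two nodes, after discounting the effect of the few selected vertices that this set reveals. The resulting measure satisfies an approximate triangle inequality. We apply it along a balanced binary subdivision of a path, so that its multiplicative error compounds only $O(\ln d)$ times.

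### 6.1 Biased Sets

Put $\ell=\ln d$ and $\delta=1/\ell$. For $S,T\subseteq V$ define

$$D_S(T)=e^{b|T|}\,|S\cap A(T)|-|S| .$$

For each integer $k$ with $1/b\le k\le n$, define

$$\sigma=e^{bk},\qquad m=\lceil6\sigma\ell^3\rceil,\qquad\eta=2\sigma mk,\qquad\Lambda=\lceil8\sigma bkm/\delta\rceil .$$

**Lemma 4** *W.h.p. the following holds for every such $k$. There is no $S\subseteq V$ with $m$ pairwise disjoint sets $T_1,\dots,T_m$, each of size at most $k$, such that $|D_S(T_i)|>\delta|S|+\eta$ for all $i$.*

*Proof.* Given such sets, let $S'=S\setminus\bigcup_iT_i$. Replacing $S$ by $S'$ changes each $D_S(T_i)$ by at most $\sigma mk$. Hence $X_i=|S'\cap A(T_i)|$ and $\mu_i=e^{-b|T_i|}|S'|$ satisfy

$$|X_i-\mu_i|>\delta\mu_i+mk\qquad(1\le i\le m). \tag{6}$$

For fixed disjoint sets $S',T_1,\dots,T_m$, the $X_i$ are independent binomial variables with means $\mu_i\ge|S'|/\sigma$. Chernoff's inequality gives $\Pr[\,|X_i-\mu_i|\ge t\,]\le2e^{-\delta t/3}$ for $t\ge\delta\mu_i$. So (6) has probability at most

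$$\left(2\exp\left(-\frac{\delta^2|S'|}{3\sigma}-\frac{\delta mk}3\right)\right)^m\le d^{-2|S'|}\left(2d^{-8k}\right)^m .$$

Since $n/k\le nb\le2.6d$, each $T_i$ can be chosen in at most $(en/k)^k\le d^{2k}$ ways. Also $\sum_{S'}d^{-2|S'|}\le e^{n/d^2}\le e^k$. The failure probability for a given $k$ is thus at most $e^k(2d^{-6k})^m\le d^{-k}$. The sum over $k$ is at most $2d^{-\lceil1/b\rceil}$. This tends to 0, because either $d\ge\sqrt n$ or $1/b\ge\sqrt n/2.6$. □

Call $T$ *biased for $S$* if $|T|\le k$ and $|D_S(T)|>2\delta|S|+\eta$.

**Lemma 5** *Suppose that $G$ has the property in Lemma 4. For every $S\subseteq V$ there is a family $\mathcal H(S)$ of nonempty sets, with at most $(e\Lambda)^j$ members of each size $j$, such that every set biased for $S$ contains a member of $\mathcal H(S)$.*

*Proof.* We may assume that biased sets exist, so that $S\ne\emptyset$. We first show that no distribution on biased sets $T$ has $\Pr[v\in T]\le1/\Lambda$ for all $v$.

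Suppose one does. Draw $T_1,\dots,T_{2m}$ from it independently, and let $T_i^\circ=T_i\setminus\bigcup_{j\ne i}T_j$. Then

$$|D_S(T_i)-D_S(T_i^\circ)|\le\sigma\,\big|S\cap(A(T_i^\circ)\setminus A(T_i))\big|+\sigma b\,|T_i\setminus T_i^\circ|\,|S| .$$

Given $T_i$, each of its elements is deleted with probability at most $2m/\Lambda$. For each $w\in N[T_i]$ fix one element of $T_i\cap N[w]$. Then $w$ can belong to $A(T_i^\circ)$ only if that element is deleted. The right side therefore has expectation at most

$$\sigma(1+bk)\frac{2m}{\Lambda}|S|\le\frac{\delta|S|}2 .$$

By Markov's inequality, $|D_S(T_i^\circ)|>\delta|S|+\eta$ with probability at least $1/2$. In some outcome this holds for at least $m$ indices. The sets $T_i^\circ$ are disjoint, which contradicts Lemma 4.

By LP duality, there are now weights $y_v\ge0$ with $y(V)=1$ such that $y(T)>1/\Lambda$ for every biased $T$. List the vertices in order of nonincreasing weight. Let $\mathcal H(S)$ consist, for each $j\ge1$, of all $j$-subsets of the first $\min\{j\Lambda,n\}$ vertices. There are at most $\binom{j\Lambda}{j}\le(e\Lambda)^j$ of these.

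Suppose $T$ contains no member of $\mathcal H(S)$. Then its $j$th element comes after position $j\Lambda$, and so weighs at most the average over positions $(j-1)\Lambda+1,\dots,j\Lambda$. Summing over $j$ gives $y(T)\le1/\Lambda$, so $T$ is not biased. □

### 6.2 Progress along a Path

*Proof of Theorem 4.* Fix a graph that has the property in Lemma 4 and average degree at most $2d$. Both hold w.h.p. Fix a diagram $B$ and write $\beta=\beta(B)$. By Turán's theorem,

$$\beta\ge\alpha\ge\frac1{3p}\ge\frac1{3b}. \tag{7}$$

Put

$$y=\sqrt{b\ln M},\qquad r=\left\lceil\frac{1+2y/3}{b}\right\rceil,\qquad k=2r .$$

If $k>n$, then $br>d/2$, so $y\ge\ell$ and the theorem follows from (7). Otherwise use the parameters of Section 6.1 for this $k$. Let $R$ contain each vertex independently with probability

$$q=\frac{e^{-3y}}{20e\Lambda}.$$

*Kernels.* For $S\subseteq V$, construct a set $K(S)\subseteq R$ as follows. Start with $K=\emptyset$. While $R\setminus K$ contains a member of $\mathcal H(S\cap A(K))$, add one such member to $K$. By Lemma 5, and since $j$ has $2^{j-1}$ compositions, at most $(2e\Lambda)^j$ sets of size $j$ can arise in this way. Thus for every integer $t\ge1$,

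$$\Pr[\,|K(S)|\ge t\,]\le\sum_{j\ge t}(2e\Lambda q)^j\le\frac{e^{-3yt}}9 . \tag{8}$$

Consider the path of $B$ that takes a 1-arc exactly when the branching vertex belongs to $R$. Let $Q$ be its number of arcs. No vertex is branched on twice, so its expected number of 1-arcs is $q\,\mathbb EQ$. Hence $\mathbb EQ\le\beta/q$.

Note that $3yr\ge2\ln M$. By (8) and Markov's inequality, the following three conditions fail with probabilities at most $1/9$, $1/9$ and $1/2$, respectively.

(a) $K(V)=\emptyset$.

(b) $|K(s(u)\setminus s(u'))|<r$ for all nodes $u,u'$.

(c) $Q\le2\beta/q$.

Fix a set $R$ that satisfies all three.

*A triangle inequality.* Define

$$w_K(S)=e^{b|K|}\,|S\cap A(K)|,\qquad\Phi(S)=w_{K(S)}(S),\qquad\eta'=e^{br}\eta .$$

If $T$ is disjoint from $K$, then $w_{K\cup T}(S)-w_K(S)=e^{b|K|}D_{S\cap A(K)}(T)$. By construction, no subset of $R\setminus K(S)$ is biased for $S\cap A(K(S))$. So for each set $S=s(u)\setminus s(u')$, condition (b) gives

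$$|w_K(S)-\Phi(S)|\le2\delta\,\Phi(S)+\eta'\qquad\text{if }K(S)\subseteq K\subseteq R\text{ and }|K\setminus K(S)|\le k. \tag{9}$$

Take three nodes $u,u',u''$, and put

$$S=s(u)\setminus s(u''),\qquad S_1=s(u)\setminus s(u'),\qquad S_2=s(u')\setminus s(u'').$$

With $K=K(S)\cup K(S_1)\cup K(S_2)$, inequality (9) applies to all three sets. Since $S\subseteq S_1\cup S_2$, we have $w_K(S)\le w_K(S_1)+w_K(S_2)$. Therefore

$$(1-2\delta)\,\Phi(S)\le(1+2\delta)\big(\Phi(S_1)+\Phi(S_2)\big)+3\eta' .$$

Write $\rho=(1+2\delta)/(1-2\delta)$ and $\Psi(u,u')=\Phi(s(u)\setminus s(u'))+3\eta'$. We obtain

$$\Psi(u,u'')\le\rho\,\big(\Psi(u,u')+\Psi(u',u'')\big). \tag{10}$$

*Short segments.* Cut the path into $z\le1+b\beta$ segments, each with at most $\lceil1/b\rceil$ 1-arcs. Suppose the $i$th segment runs from $u$ to $u'$, has $Q_i$ arcs, and selects the set $P\subseteq R$.

Every vertex of $S=s(u)\setminus s(u')$ leaves the state along some arc of the segment. It is therefore a branching vertex of the segment or a member of $N[P]$. For $K=K(S)\cup P$ this gives $|S\cap A(K)|\le Q_i$. Also $e^{b|K|}\le e^{br+1+b}\le28e^{br}$. By (9),

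$$\Psi(u,u')\le\rho\left(28e^{br}Q_i+4\eta'\right). \tag{11}$$

*The whole path.* The set lost between the root and the terminal is $V$, and $\Phi(V)=n$ by (a). Apply (10) along a balanced binary tree whose leaves are the segments, and apply (11) at the leaves. This gives

$$n\le\rho^{\,1+\lceil\log_2z\rceil}\left(28e^{br}Q+4\eta'z\right).$$

Since $z\le1+bn\le3d$ and $\delta=1/\ln d$, the power of $\rho$ is bounded by a constant. Moreover $z\le4b\beta$ by (7). Together with (c), this yields

$$n=O\left(\beta\left(e^{br}/q+b\eta'\right)\right).$$

Let $x=br$, so that $\sigma=e^{2x}$. From the definitions,

$$\Lambda=O\left(xe^{4x}\ell^4\right),\qquad e^{br}/q=O\left(xe^{5x+3y}\ell^4\right),\qquad b\eta'=O\left(xe^{5x}\ell^3\right).$$

Finally $x\le2y/3+4$, so $xe^{5x+3y}\le e^{6x+3y}=O(e^{7y})$. Hence $n=O(\beta\,e^{7y}\ell^4)$. □

Combining the upper and lower bounds shows that minLP is nearly optimal in two senses.

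**Corollary 1** *Let $\bar\beta(W)$ be the expected bound of minLP with width $W$ and a fixed ordering.*

*(a) For fixed $p$ and any given online merging rule of width $W$, w.h.p. the rule yields $\beta=\Omega(\bar\beta(W)/\ln^4n)$ under every ordering.*

*(b) W.h.p., every state-based diagram with $M$ nodes has $\beta=\Omega(\bar\beta(M^{25})/\ln^5d)$.*

*Proof.* For (a), combine Theorem 1 with $\beta\ge1$ and Theorem 3, taking $a=\ln^2n$. For (b), combine Theorem 1 with (7) and Theorem 4, noting that $\sqrt{50}>7$. □

## 7. Comparison with LP Relaxation

Suppose every constraint of an LP relaxation is a valid inequality in the variables $x_v$ with at most $t$ nonzero coefficients. Then the point $x_v=1/t$ is feasible, because its restriction to any $t$ coordinates is an average of singleton solutions. The LP bound is therefore at least $n/t$.

W.h.p. all cliques of $G(n,p)$ have $O(\ln n)$ vertices, so the LP with all clique inequalities has value $\Omega(n/\ln n)$. Its value remains at least $n/(\ln n)^{O(1)}$ after all valid cuts of polylogarithmic support are added. Theorems 1 and 4 show at which densities diagrams of polynomial size can go beyond this.

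**Corollary 2** *(a) If $p=O((\ln\ln n)^2/\ln n)$, then w.h.p. every state-based diagram of polynomial size has $\beta\ge n/(\ln n)^{O(1)}$.*

*(b) If $p\ln n/(\ln\ln n)^2\to\infty$, then minLP with $W=n$ and a fixed ordering has $\mathbb E\beta\le n/(\ln n)^{\omega(1)}$.*

*Proof.* In case (a), $\sqrt{b\ln M}=O(\ln\ln n)$, and Theorem 4 applies. In case (b), $\sqrt{2b\ln n}/\ln\ln n\to\infty$ and $1/p=O(\ln n)$, and Theorem 1 applies. □

This gives an asymptotic counterpart to the dependence on density that Bergman et al. (2014) observed. Their observation of slow convergence has a counterpart as well. Fix $0<\varepsilon<1$ and let $d\to\infty$. By Theorem 4, a state-based diagram needs $\exp(\Omega(\varepsilon^2\ln^2d/p))$ nodes to reach the bound $nd^{-\varepsilon}$. By Theorem 1, width $\exp(O(\varepsilon^2\ln^2d/p))$ suffices. In particular, for fixed $p$, the size needed to match the Lovász bound $\Theta(\sqrt n)$ (Juhász 1982) is $n^{\Theta(\ln n)}$.

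The theorems do not predict numerical values, but (1) has the right magnitude at practical sizes. For the random benchmark C2000.5, Bergman et al. (2014, Table 3) report bounds 125, 80 and 59 at widths 100, 1000 and 10000. Formula (1) gives 160, 91 and 56.

## 8. Conclusions

On random graphs, the strength of a state-based relaxed BDD is governed by the product of the density and the logarithm of its size. Until the bound approaches the optimal value, the best improvement over the trivial bound is exponential in the square root of this product, apart from logarithmic factors. The minLP rule achieves this rate. For fixed density it achieves the best constant in the exponent among online rules, whatever ordering they use.

The main remaining question is whether looking ahead can improve that constant. For general state-based diagrams of superpolynomial size, our results place it between $\sqrt2$ and 7. We conjecture that $\sqrt2$ is correct. It would also be useful to determine the logarithmic factors, since for online rules at fixed density this is where any gain from a better variable ordering over minLP must lie.
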